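\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Second Phase Boundary for $l_1$-minimization Dictionary Learning: Global Identifiability and the Exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how coherent a complete dictionary with $K$ atoms can be before $l_1$-minimization prefers a different dictionary. The coefficients follow the $s$-sparse Gaussian model or the Bernoulli($p$)-Gaussian model, with $s=pK$. Wu and Yu (2018) located the boundary of local identifiability at coherence about $(1-p)/\sqrt s$. We show that global identifiability has a much lower boundary, of order $\max(1/s,K^{-2/3})$. We determine it up to a factor $1+o(1)$ for all dictionaries when $p$ is below an absolute constant, and for dictionaries whose Gram matrix has least eigenvalue at least $p$ otherwise. It is asymptotic to $1/s$ for $s\ll K^{2/3}$ and to $(4(1-p)/K)^{2/3}$ for $s\gg K^{2/3}$, with an explicit crossover. Constant inner-product dictionaries are extremal. Past the boundary they lose to a dictionary that gives up one atom in order to represent the direction common to all atoms. For fixed $p$, the same boundary holds with $N$ signals as soon as $N/K\to\infty$.
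\end{abstract}

\section{Introduction}
Dictionary learning looks for a matrix in whose columns, or atoms, a collection of signals has sparse expansions. A standard way to score a candidate $D$ on a signal $x$ is the basis pursuit cost
\[
l(x,D)=\min\{\|\alpha\|_1:\ x=D\alpha\}.
\]
Given $x_1,\dots,x_N\in\R^K$, one then solves
\begin{equation}\label{eq:problem}
\min_{D\in\mathcal D}L_N(D),\qquad L_N(D)=\frac1N\sum_{i=1}^N l(x_i,D),
\end{equation}
over the set $\mathcal D$ of $K\times K$ matrices with unit columns. Suppose that each signal is a random combination of about $s=pK$ atoms of a \emph{reference dictionary} $D_0$. If the learned atoms are to be interpreted, the solution of (\ref{eq:problem}) should be $D_0$.

\medskip\noindent\textbf{Local and global identifiability.}
\citet{GS} proved that a sufficiently incoherent $D_0$ is a local minimum of (\ref{eq:problem}). \citet{WY}, abbreviated WY below, found the exact local phase boundary. In terms of the coherence $\mu$, the largest absolute inner product between two atoms, it lies at $\mu\approx(1-p)/\sqrt s$. The extremal example is the dictionary whose inner products all equal $\mu$. WY asked whether their conditions also govern the global minimum. \citet{WWY} gave an example of a reference dictionary that is a local but not a global minimum. They also proved optimality of $D_0$ within an explicit neighborhood, and its uniqueness among \emph{sharp} local minima. These results do not say how much of the WY phase diagram survives when all dictionaries are allowed to compete. We therefore ask: \emph{where is the global phase boundary, and which dictionary wins on the other side?}

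\medskip\noindent\textbf{Contributions.} We work with the two models of WY, in large dimension.
\begin{itemize}
\item We show that the largest coherence guaranteeing global identifiability is of order $\max(1/s,K^{-2/3})$. We give its exact asymptotic value when $p$ is below an absolute constant, and for larger $p$ among dictionaries with $\lambda_{\min}(D_0^TD_0)\ge p$ (Theorem~\ref{thm:main}).
\item For constant inner-product dictionaries with $\mu\asymp K^{-2/3}$, we find to leading order the largest possible improvement over $D_0$. It is achieved by tilting one atom and shifting all the others (Theorem~\ref{thm:value}).
\item We show that the restriction in the first item cannot simply be removed. For $p>1/8$, some nearly singular dictionaries fail earlier by a constant factor (Example~\ref{ex:singular}).
\item For fixed $p$, we transfer the boundary to the finite sample problem (Theorem~\ref{thm:finite}).
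\end{itemize}

\noindent\textbf{Other related works.}
Local guarantees for over-complete or noisy models appear in \citet{GWW}, \citet{GJB} and \citet{Schnass}. \citet{Dorrell} applies local optimality conditions to sparse autoencoders. Global guarantees are known for other criteria. \citet{SWW} and \citet{SQW} search for sparse vectors in the row space of the data. \citet{HH} and \citet{SH} use the volume of the dictionary in place of the unit-norm constraint, and \citet{HH} need no incoherence. The boundary found here is thus a property of the criterion (\ref{eq:problem}), not an information-theoretic limit. \citet{BMP} observed that factorization problems of this kind become convex when the number of atoms is unrestricted. Proposition~\ref{prop:convex} is a dual certificate for that relaxation, and our balancing of the two factors is a standard device from the same literature. The exponent $2/3$, in contrast, comes from having exactly $K$ atoms.

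\medskip
Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:pop} and~\ref{sec:finite} treat the population and finite sample problems. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $h[i]$ for an entry of a vector and $e_i$ for a coordinate vector. The vector $h_R$ agrees with $h$ on the set $R$ and is zero elsewhere. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. For a matrix, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms, $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the rows, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. Finally, $\langle X,Y\rangle=\tr(X^TY)$ and $x_+=\max(x,0)$.

\subsection{Basic assumptions}
\noindent\textbf{Assumption I.} \emph{The reference dictionary $D_0=(d_1,\dots,d_K)\in\mathcal D$ is invertible.}

\smallskip
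Put $M=D_0^TD_0$ and $E=M-I$. The coherence of $D_0$ is $\max_{i,j}|E[i,j]|$. A \emph{constant inner-product dictionary} has $M=(1-\mu)I+\mu\mathbf 1\mathbf 1^T$.

\smallskip\noindent\textbf{Assumption II.} \emph{The signals are $x_i=D_0\alpha_i$ with i.i.d.\ $\alpha_i$. Each $\alpha_i$ has independent standard Gaussian entries on a random support $S$. Under $SG(s)$, $S$ is a uniform subset of size $s<K$. Under $BG(p)$, $S$ contains each index independently with probability $p<1$.}

\smallskip
In both models we write $s=pK$ and $q=1-p$. The two norms of WY can then be treated together:
\[
\tn{h}=p^{-1}\,\Ex\|h_S\|,\qquad\text{with dual norm }\tn{\cdot}^*.
\]
For an invertible $D=(u_1,\dots,u_K)\in\mathcal D$, let $h_1^T,\dots,h_K^T$ be the rows of $H=D^{-1}D_0$. Conditioning on $S$, as in WY, gives $\Ex L_N(D)=\sqrt{2/\pi}\,p\,F(D)$, where
\[
F(D)=\sum_{j=1}^K\tn{h_j},\qquad F(D_0)=K.
\]
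Singular dictionaries have infinite expected cost, and we set $F=\infty$ for them.

\begin{definition}
Two dictionaries are \emph{equivalent} if they differ only in the order and signs of their atoms. We call $D_0$ \emph{globally identifiable} if $F(D)>F(D_0)$ for every $D\in\mathcal D$ not equivalent to $D_0$.
\end{definition}

\section{Population analysis}\label{sec:pop}
We start with a condition that holds in every dimension.

\begin{proposition}\label{prop:convex}
If the coherence of $D_0$ is less than $\frac qs\big(1-(2qs)^{-1/2}\big)$, then $D_0$ is globally identifiable. Under $SG(s)$, this bound may be replaced by $\frac{K-s}{s(K-1)}$.
\end{proposition}

This turns out to be asymptotically sharp only for $s\ll K^{2/3}$. To describe the whole boundary, let
\[
g(x)=\sup_{0<\theta<\pi/2}2\cot\theta\,\big(\sin\theta-x^{-1/2}\big)_+^2 .
\]
The function $g$ is continuous and nondecreasing. It vanishes on $(0,1]$, is positive on $(1,\infty)$, and tends to $1$ at infinity.

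\begin{definition}
The \emph{critical coherence} $\mu^*=\mu^*(K,p)$ is the unique solution of
\begin{equation}\label{eq:boundary}
K\mu^{3/2}\,g(s\mu)=4(1-p).
\end{equation}
\end{definition}

For $q$ bounded away from zero, these properties of $g$ give $\mu^*\asymp\max(1/s,K^{-2/3})$ and
\[
\mu^*\sim\frac1s\quad\text{if }s/K^{2/3}\to0,\qquad\qquad
\mu^*\sim\Big(\frac{4(1-p)}K\Big)^{2/3}\quad\text{if }s/K^{2/3}\to\infty .
\]

\begin{theorem}[Population global identifiability]\label{thm:main}
There is an absolute constant $p_0>0$ such that for every $\epsilon\in(0,1)$ there is $s_0$ for which the following hold under either model, whenever $s\ge s_0$ and $p\le1-\epsilon$.
\begin{enumerate}
\item Suppose that $p\le p_0$ or $\lambda_{\min}(M)\ge p$. If the coherence of $D_0$ is at most $(1-\epsilon)\mu^*$, then $D_0$ is globally identifiable.
\item If $D_0$ has constant inner product $\mu\ge(1+\epsilon)\mu^*$, then $F(D)<F(D_0)$ for some $D\in\mathcal D$.
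\item Every $D_0$ with coherence at most $\mu^*/120$ is globally identifiable.
\end{enumerate}
\end{theorem}

A constant inner-product dictionary with $\mu\ge0$ has $\lambda_{\min}(M)=1-\mu$. For this family, (\ref{eq:boundary}) is therefore the asymptotic phase boundary at every $p\le1-\epsilon$. The next result describes the other side of the boundary. Put
\begin{equation}\label{eq:f}
\kappa=K\mu^{3/2},\qquad f(\theta)=q\tan\theta-\frac\kappa2\big(\sin\theta-(s\mu)^{-1/2}\big)_+^2 .
\end{equation}
Note that $f\ge0$ on $[0,\pi/2)$ exactly when $\mu\le\mu^*$.

\begin{theorem}[Optimal value]\label{thm:value}
Let $D_0$ have constant inner product $\mu$. Let $K\to\infty$, with $q$ bounded away from zero and $\kappa$ in a compact subset of $(0,\infty)$. Then
\[
\inf_{D\in\mathcal D}F(D)=K+\mu^{-1/2}\Big(\min_{0\le\theta<\pi/2}f(\theta)+o(1)\Big).
\]
\end{theorem}

\noindent\textbf{Proof sketch.}
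Each atom of a constant inner-product dictionary has a component of length about $\sqrt\mu$ along a common direction. Tilt $d_K$ toward that direction by an angle $\theta$, and subtract $y\sqrt\mu$ times the tilted atom from every other atom. The other atoms become shorter, which after normalization saves $\mu K(y\sin\theta-y^2/2)$. The tilted atom is now used by almost every signal, which costs $y\sqrt{\mu K/p}$. The lost atom $d_K$ has to be synthesized from all the new ones, which costs $q\tan\theta/\sqrt\mu$. Optimizing over $y$ gives a net change of $f(\theta)/\sqrt\mu$.

The main work is to show that nothing does better. Given any competitor $D$, we match most of its atoms to those of $D_0$ and split the change of basis by singular value. The part with small singular values saves a negligible amount. The other part defines a subspace, and each principal direction of that subspace contributes at least $f(\theta)/\sqrt\mu$ for its own angle $\theta$.

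\medskip\noindent\textbf{Comparison with WY.}
By Theorem~1 of WY and their bounds on the dual norms, $D_0$ is a local minimum if its coherence is below $q/\sqrt{s+2}$. A constant inner-product dictionary is not a local minimum if $\mu>1/\sqrt{s-1}$. Since $\mu^*\sqrt s\to0$, the global boundary lies far below the local one at every large $s$.

The size of the dictionary also plays a new role. Fix a small $\mu$ and let a constant inner-product dictionary grow. While $\kappa<4$, it is globally identifiable up to density $p\approx1-\kappa/4$. Once $\kappa>4$, the admissible sparsity drops from order $K\asymp\mu^{-3/2}$ to order $\mu^{-1}$. The local sparsity level $\mu^{-2}$ is never reached.

\begin{example}[Fixed density]
For fixed $p$, $f(\theta)=q\tan\theta-\frac\kappa2\sin^2\theta+o(1)$. At $\kappa=4q$, the minimizer of the limit jumps from $0$ to $\pi/4$. Our competitor therefore does not branch off from $D_0$. When it first wins, one of its atoms is already tilted by $45^\circ$.
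\end{example}

\begin{example}[Nearly dependent atoms]\label{ex:singular}
Fix $p$ and $\kappa$. In a constant inner-product dictionary, change the inner products among the first $\lfloor1/(2\mu)\rfloor$ atoms to $-\mu$. The Gram matrix remains positive definite. We show in Section~\ref{sec:competitors} that for large $K$ this dictionary is not a global minimum if $\kappa>q\sqrt{2/p}$. For $p>1/8$ this threshold is below $4q$. Hence part~1 of Theorem~\ref{thm:main} cannot hold with $p_0>1/8$.
\end{example}

\section{Finite sample analysis}\label{sec:finite}
\begin{theorem}[Finite sample global identifiability]\label{thm:finite}
Fix $\epsilon\in(0,1/2)$. Let $K\to\infty$ and $N/K\to\infty$, with $\epsilon\le p\le1-\epsilon$. With probability tending to one, parts 1 and 3 of Theorem~\ref{thm:main} hold with $L_N$ in place of $F$, simultaneously for all $D_0$. Part 2 also holds for $L_N$ with probability tending to one, along any sequence with $\mu\to0$.
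\end{theorem}

\noindent\textbf{Proof sketch.}
The population argument shows that $F(D)-K$ is at least a constant times a measure of discrepancy between $D$ and $D_0$, on all of $\mathcal D$. The sampling error in $F(D)-F(D_0)$ is a vanishing multiple of the same measure. To prove this we use uniform convergence of subgradients, an idea that \citet{BJS} applied to orthogonal dictionaries.

\section{Conclusions and future work}
The $l_1$ criterion has a global phase boundary well below its local one. Between the two, the constant inner-product dictionary is stable under small perturbations, yet an exact solver would not return it.

Our sharp results are asymptotic, and the constant $p_0$ given by the proof is very small. For $p>p_0$ and arbitrarily ill-conditioned dictionaries, we determine the worst-case threshold only within a constant factor. Example~\ref{ex:singular} suggests that for fixed $p$ it is $\kappa=q\min(4,\sqrt{2/p})$, but we have not proved this. It also remains to describe all minimizers past the boundary, and to find the sample size needed when $p\to0$.

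\appendix
\section{Appendix}
Define $\delta(h)=\tn h-\|h\|$ and $\beta(h)=(\|h\|^2-\|h\|_\infty^2)^{1/2}$. For an invertible $D\in\mathcal D$, put
\[
\rho_j=\|h_j\|,\qquad G=\diag(\rho)^{-1/2}H,\qquad \Delta=\sum_j\delta(h_j),\qquad\Psi=\sum_l(\sigma_l(G)-1)^2 .
\]
If every $h_j$ has one nonzero entry, then $D$ is equivalent to $D_0$. Otherwise $\Delta>0$, by Lemma~\ref{lem:norm}(b). Lemmas~\ref{lem:norm} and~\ref{lem:subspace} are proved at the end and do not depend on the other results.

\subsection{Proofs of the population results}
\subsubsection{Proof of Proposition \ref{prop:convex}}
Let $S'$ be an independent copy of $S$. Choose a uniformly random matching of size $n=\min(|S\setminus S'|,|S'\setminus S|)$ between $S\setminus S'$ and $S'\setminus S$. By Cauchy--Schwarz,
\[
\|h_S\|\,\|h_{S'}\|\ge\sum_{i\in S\cap S'}h[i]^2+\sum_{(i,k)\text{ matched}}|h[i]h[k]| .
\]
All ordered pairs are equally likely to be matched. Taking expectations gives
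\[
\tn h^2\ge\|h\|^2+\mu_0\sum_{i\ne k}|h[i]h[k]|,\qquad\mu_0=\frac{\Ex n}{p^2K(K-1)} .
\]
Here $\Ex n=qs-\frac12\Ex\big||S|-|S'|\big|$. This equals $qs$ under $SG(s)$ and is at least $qs-\frac12\sqrt{2qs}$ under $BG(p)$. So the hypothesis makes the coherence smaller than $\mu_0$. Thus $\|D_0h\|\le\tn h$, strictly if $h$ has two or more nonzero entries. Hence
\[
K=\tr(D_0^TDH)=\sum_ju_j^TD_0h_j\le F(D),
\]
with equality only if $D$ is equivalent to $D_0$.\qed

\subsubsection{The competitors}\label{sec:competitors}
Take $a,z\in\R^K$ with $z^Ta=1$ and $z[K]\ne0$, and real numbers $c_1,\dots,c_{K-1}$. For $j<K$ set
\[
\tilde a_j=e_j-\frac{z[j]}{z[K]}e_K-c_ja,\quad \tilde h_j=e_j-a[j]z,\qquad\text{and}\qquad \tilde a_K=a,\quad\tilde h_K=z+\sum_{j<K}c_j\tilde h_j .
\]
Then $\tilde h_i^T\tilde a_j$ is $1$ for $i=j$ and $0$ otherwise. So the dictionary $D$ with atoms $D_0\tilde a_j/\|D_0\tilde a_j\|$ has $h_j=\|D_0\tilde a_j\|\,\tilde h_j$. We bound $\tn{\tilde h_j}$ by Lemma~\ref{lem:norm}(e) and the triangle inequality.

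\medskip\noindent\textbf{Constant inner products.}
Assume $\mu\to0$ and $\mu K\to\infty$. Let $\theta$ stay in a compact subset of $[0,\pi/2)$, and put $y=(\sin\theta-(s\mu)^{-1/2})_+$. Choose
\[
a=\cos\theta\,e_K+\frac{\sin\theta}{K\sqrt\mu}\sum_{j<K}e_j,\qquad z=\frac{e_K}{\cos\theta},\qquad c_j=y\sqrt\mu .
\]
Then $a^TMa=1+o(1)$, and $(Ma)[j]=\sqrt\mu\,(\sin\theta+o(1))$ for $j<K$. Hence for $j<K$,
\[
\|D_0\tilde a_j\|=1-\mu\Big(y\sin\theta-\frac{y^2}2\Big)+o(\mu),\qquad\tn{\tilde h_j}\le1+\frac{(q+o(1))\tan\theta}{K\sqrt\mu}.
\]
Also $\tilde h_K=O(1)e_K+y\sqrt\mu\sum_{j<K}e_j$, so $\tn{\tilde h_K}\le O(1)+\mu Ky(s\mu)^{-1/2}$. Summing over $j$,
\begin{equation}\label{eq:upper}
\sqrt\mu\,(F(D)-K)\le f(\theta)+o(1+\kappa),\qquad\sum_j\|h_j-e_j\|=O(\mu K+\mu^{-1/2}).
\end{equation}

\noindent\textbf{Proof for Example \ref{ex:singular}.}
Let $n=\lfloor1/(2\mu)\rfloor$ and $B=\{1,\dots,n\}$. The matrix $M-\mu\mathbf 1\mathbf 1^T$ is block diagonal. Its eigenvalues are $1\pm\mu$ and $1+\mu-2\mu n>0$, so $M$ is positive definite. With $\eta=1/\log K$, choose
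\[
a=\sqrt{2/n}\;\mathbf 1_B,\qquad z=\mathbf 1_B/\sqrt{2n}+\eta e_K,\qquad c_j=0\ \ (j\le n),\qquad c_j=\sqrt\mu\ \ (n<j<K).
\]
Then $a^TMa=1+o(1)$. For $n<j<K$ we have $(Ma)[j]=(1+o(1))\sqrt\mu$, so $\|D_0\tilde a_j\|=1-\mu/2+o(\mu)$, while $\tilde h_j=e_j$. For $j\le n$ we have $\|D_0\tilde a_j\|\le1+O(\mu/\eta^2)$ and $\tn{\tilde h_j}\le1+(q+o(1))/\sqrt{np}$. Finally, $\tn{\tilde h_K}=O(\sqrt{\mu K})$. Thus $\sqrt\mu\,(F(D)-K)\le q/\sqrt{2p}-\kappa/2+o(1)$.\qed

\subsubsection{A lower bound for all competitors}
\begin{proposition}\label{prop:key}
Let $K\to\infty$, with $q$ bounded away from zero and $\kappa=K\mu^{3/2}$ in a compact subset of $(0,\infty)$. Let $D_0$ have coherence at most $\mu$. Suppose that $D\in\mathcal D$ is invertible, is not equivalent to $D_0$, and satisfies
\begin{equation}\label{eq:rival}
F(D)-K\le o(\Delta+\Psi).
\end{equation}
\begin{enumerate}
\item We have $\kappa\ge q/300$ for large $K$, and $\Delta+\Psi=O(\mu^{-1/2})$.
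\item Let $\tau$ be a constant with $(300\kappa/q)^3\le\tau$. Assume one of the following:
(i) $p\to0$;
(ii) $\inf p>0$ and $p/q^2\le1/(1+2\tau^2)$;
(iii) $\inf p>0$ and $\lambda_{\min}(M)\ge p$.
Then for large $K$ there are $\theta_1,\dots,\theta_m\in(0,\pi/2)$, with $\sum_l\tan\theta_l$ bounded away from zero, such that
\[
\sqrt\mu\,(F(D)-K)\ge\sum_{l=1}^mf(\theta_l)-o(1).
\]
Here $m$ is at most the number of eigenvalues of $M$ that exceed $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\eta=1/\log K$ and $\lambda=\mu K+2$. Then $\lambda\asymp\mu^{-1/2}\asymp K^{1/3}$, $\lambda\sqrt\mu=\kappa+o(1)$ and $\|M\|\le\lambda-1$. Each column of $E$ has norm at most $\sqrt{\mu\lambda}=O(K^{-1/6})$. Expanding into rank-one terms gives
\begin{equation}\label{eq:nuclear}
\|EY\|_*\le\sqrt{\mu\lambda}\,\|Y\|_{2,1}\qquad\text{for every matrix $Y$ with $K$ rows.}
\end{equation}
All estimates below are for large $K$, and are uniform in the indices and vectors involved.

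\medskip\noindent\textbf{Step 1: matching the atoms.}
Let $G_0$ be the orthogonal polar factor of $G$, so that $\Psi=\|G-G_0\|_F^2$. Call $j$ \emph{regular} if $\|(G-G_0)^Te_j\|\le\eta$ and $\beta(h_j)\le\eta^2$. Let $\cR$ be the set of regular indices and $\cB$ its complement. By Lemma~\ref{lem:norm}(b),
\[
|\cB|\le(\Psi+2\Delta/q)/\eta^2 .
\]
Row $j$ of $G$ has norm $\sqrt{\rho_j}$. So for regular $j$ we have $\rho_j=1+O(\eta)$, and row $j$ of $G_0$ is within $O(\eta)$ of a signed coordinate vector. These coordinates are distinct because $G_0$ is orthogonal. After replacing $D$ by an equivalent dictionary, we may write, for $j\in\cR$,
\[
h_j=h_j[j]\,(e_j+b_j),\qquad h_j[j]=1+O(\eta),\qquad b_j[j]=0,\qquad\|b_j\|\le2\eta^2 .
\]
Lemma~\ref{lem:norm}(a) gives $\delta(e_j+b_j)\ge q\tn{b_j}-\|b_j\|^2/2$. Thus
\begin{equation}\label{eq:regular}
\delta(h_j)\ge(1-o(1))\,q\tn{b_j}\quad(j\in\cR),\qquad T:=\sum_{j\in\cR}\tn{b_j}\le(1+o(1))\Delta/q .
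\end{equation}

Let $\Pi$ be diagonal, with entries $1/G[j,j]$ on $\cR$ and $0$ on $\cB$. Then $\|\Pi\|\le1+O(\eta)$. Define
\[
A=G^{-1},\qquad J=\Pi G-I,\qquad X=\Pi-A=JA .
\]
Row $j$ of $J$ is $b_j^T$ for $j\in\cR$ and $-e_j^T$ for $j\in\cB$. Let $Q$ be the orthogonal projection onto the span of the right singular vectors of $X$ with singular value above $\eta^{-2}$. Put
\[
Q'=I-Q,\quad\cV=\operatorname{range}(XQ),\quad k=\dim\cV,\quad W=D_0XQ,\quad\Omega=\Delta+\Psi+\|W\|_F^2>0 .
\]
We have $\|J\|_{2,1}=O(\Omega/\eta^2)$, $\|XQ'\|\le\eta^{-2}$ and $\|AQ'\|\le2\eta^{-2}$. By (\ref{eq:nuclear}),
\begin{equation}\label{eq:small}
\|EJ\|_*=O(K^{-1/6}\eta^{-2}\Omega),\qquad\|EXQ'\|_*=\|EJAQ'\|_*=O(K^{-1/6}\eta^{-4}\Omega).
\end{equation}

Each $a\in\cV$ equals $Xy$ for a unique $y$ in the range of $Q$, and $\|y\|\le\eta^2\|a\|$. The vector $\hat a=-Ay=a-\Pi y$ depends linearly on $a$, and
\begin{equation}\label{eq:hat}
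\|\hat a-a\|\le2\eta^2\|a\|,\qquad a=-J\hat a,\qquad\text{so that}\quad a[j]=-b_j^T\hat a\quad(j\in\cR).
\end{equation}
Let $P_\cV$ be the orthogonal projection onto $\cV$. By (\ref{eq:hat}), $\|EP_\cV\|_*\le2\|EJ\|_*$. Therefore
\[
\eta^4\|W\|_F^2\ge\tr(MP_\cV)\ge k-2\|EJ\|_*,\qquad\text{which gives}\quad k=O(\eta^4\Omega).
\]
Again by (\ref{eq:hat}), row $j\in\cR$ of $P_\cV$ has norm at most $2\|b_j\|$. The norms of the other rows sum to at most $\sqrt{k|\cB|}=O(\eta\Omega)$. Hence
\begin{equation}\label{eq:rows}
\|P_\cV\|_{2,1}\le2T+o(\Omega)\le3\Omega/q .
\end{equation}

\noindent\textbf{Step 2: the basic inequality, and part 1.}
Since $D_0A=D\diag(\rho)^{1/2}$, we have $\|G\|_F^2=\|D_0A\|_F^2=\sum_j\rho_j$. Also $\tr(\Pi E\Pi)=0$. Thus
\[
2(F(D)-K)=2\Delta+\tr Z,\qquad Z=GG^T+A^TMA-2I-\Pi E\Pi .
\]
Let $\Xi=((GG^T)^{1/2}-I)^2$, which has trace $\Psi$. We have $A^TA=(GG^T)^{-1}$, and $\sigma^2+\sigma^{-2}-2\ge(\sigma-1)^2$ for $\sigma>0$. With (\ref{eq:small}), this gives
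\[
\tr(Q'Z)\ge\tr(Q'\Xi)-\tr\big(Q'(A+\Pi)^TEXQ'\big)\ge\tr(Q'\Xi)-o(\Omega).
\]
On the range of $Q$, use $\sigma^2-2\ge(\sigma-1)^2-3$, the identity $D_0AQ=D_0\Pi Q-W$, and $\|D_0\Pi Q\|_F^2\ge\tr(Q\Pi E\Pi)$. These give
\[
\tr(QZ)\ge\tr(Q\Xi)-3k+\|W\|_F^2-2\langle D_0\Pi,W\rangle .
\]
Let $P$ be the orthogonal projection onto $D_0\cV$, so that $W=PW$. Adding the two bounds,
\begin{equation}\label{eq:basic}
2(F(D)-K)\ge2\Delta+\Psi+\|W\|_F^2-2\langle PD_0\Pi,W\rangle-o(\Omega).
\end{equation}
Now $2\langle PD_0\Pi,W\rangle\le2\|PD_0\Pi\|_F^2+\|W\|_F^2/2$. Put $t=3\sqrt\mu\,\Omega/q$. Then (\ref{eq:rival}) and (\ref{eq:basic}), followed by Lemma~\ref{lem:subspace} and (\ref{eq:rows}), give
\begin{equation}\label{eq:apriori}
\Omega\le5\|PD_0\|_F^2\le10k+90\lambda\min(t^2,t^{2/3}).
\end{equation}
As $k=o(\Omega)$, it follows that $t\le(300\kappa/q)\min(t^2,t^{2/3})$. The minimum is at most $t$, so $\kappa\ge q/300$. Moreover $q/(300\kappa)\le t\le(300\kappa/q)^3$. This proves part 1, and shows that
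\begin{equation}\label{eq:sizes}
\Omega\asymp\|PD_0\|_F^2\asymp\lambda,\qquad\sqrt\mu\,T\le\tau,\qquad|\cB|=O(\lambda/\eta^2),\qquad k=O(\eta^4\lambda).
\end{equation}

\noindent\textbf{Step 3: a Euclidean norm that controls the dual norm on $\cV$.}
Define a norm $\nu$ on $\R^K$ by $\nu(a)^2=a^TMa-\|Ma\|^2/\lambda$. We claim that for $a\in\cV$,
\begin{equation}\label{eq:nu}
\tn{\hat a}^*\le(1+o(1))\nu(a),\qquad\|a\|=O(\nu(a)),\qquad\|(Ma)_\cR\|_\infty=O(\eta^2\|a\|).
\end{equation}
Let $\|a\|=1$ and $\ell=\sqrt\mu\,\|a_\cR\|_1$. By (\ref{eq:hat}) and (\ref{eq:sizes}),
\[
\|a_\cR\|_\infty\le4\eta^2,\qquad\ell\le\tau\tn{\hat a}^*\le2\tau,\qquad\sqrt\mu\,\|a_\cB\|_1\le\sqrt{\mu|\cB|}=o(1),\qquad\tn{\hat a}^*=\tn a^*+o(1).
\]
In particular $\|Ea\|_\infty\le\mu\|a\|_1=O(\sqrt\mu)$, which proves the third claim. Next,
\[
a^TMa=\|a_\cB\|^2+a_\cR^TMa_\cR+o(1),\qquad\|Ma_\cB\|/\sqrt\lambda=o(1),\qquad\|Ma_\cR\|/\sqrt\lambda\le\ell+o(1).
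\]
The first error is at most $2\mu\|a_\cB\|_1\|a\|_1$, and the other two bounds follow from (\ref{eq:nuclear}). Consequently
\begin{equation}\label{eq:split}
\nu(a)^2=\|a_\cB\|^2+\nu(a_\cR)^2+o(1),\qquad\nu(a_\cR)^2\ge\|a_\cR\|^2-2\ell^2-o(1).
\end{equation}

In cases (i) and (ii), put $\xi=1/(1+2\tau^2)$ and $r=\max(\|a_\cB\|,\sqrt\xi\,\|a_\cR\|)$. Since $p/q^2\le\xi$, Lemma~\ref{lem:norm}(a,c) gives $\tn{\hat a}^*\le r+o(1)$. Hence $\ell\le\tau r+o(1)$. If $r=\|a_\cB\|$, then (\ref{eq:split}) gives $\nu(a)^2\ge r^2-o(1)$ at once. Otherwise it gives
\[
\nu(a)^2\ge(1-2\tau^2\xi)\|a_\cR\|^2-o(1)=r^2-o(1).
\]

In case (iii), put $r^2=\|a_\cB\|^2+p\|a_\cR\|^2$. Again $\tn{\hat a}^*\le r+o(1)$ by Lemma~\ref{lem:norm}(a,c). The eigenvalues of $M$ lie in $[p,\lambda-1]$, where $x-x^2/\lambda\ge p-1/\lambda$. So $\nu(a_\cR)^2\ge p\|a_\cR\|^2-o(1)$, and $\nu(a)^2\ge r^2-o(1)$.

In all cases $r$ is bounded away from zero, and (\ref{eq:nu}) follows.

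\medskip\noindent\textbf{Step 4: the cost of the lost atoms.}
Take a singular value decomposition $PD_0=\sum_{l\le k}\gamma_lw_lv_l^T$, and write $\gamma_l=\sqrt\lambda\sin\theta_l$ with $\theta_l\in(0,\pi/2)$. Let $m$ be the number of $l$ with $\sin\theta_l>\eta$. By (\ref{eq:sizes}), $m=O(\eta^{-2})$. Since $\gamma_l\le\sigma_l(D_0)$ and $\eta^2\lambda>1$, the matrix $M$ has at least $m$ eigenvalues above $1$.

Let $P_1$ be the orthogonal projection onto the span of $w_1,\dots,w_m$. Put $\omega_j=\|P_1u_j\|\le1$. By (\ref{eq:small}),
\begin{equation}\label{eq:tail}
\|P_1D_0XQ'\|_F^2\le m\big(\|XQ'\|^2+\|XQ'\|\,\|EXQ'\|_*\big)=o(\lambda).
\end{equation}
As $D_0A=D_0\Pi-W-D_0XQ'$, we obtain
\begin{equation}\label{eq:omega}
\sum_j\rho_j\omega_j^2=\|P_1D_0A\|_F^2=O(\lambda).
\end{equation}
So the set $\cR'=\{j\in\cR:\omega_j\le\eta\}$ omits only $O(\lambda/\eta^2)$ of the $K$ indices. Put $\Delta'=\sum_{j\in\cR'}\delta(h_j)$.

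Let the columns of $U$ form a $\nu$-orthonormal basis of $\cV$. By (\ref{eq:nu}), $\|U\|=O(1)$. The norm of row $j$ of $U$ is $\max\{|a[j]|:a\in\cV,\ \nu(a)=1\}$. For $j\in\cR'$ this is at most $(1+o(1))\tn{b_j}$, by (\ref{eq:hat}) and (\ref{eq:nu}). The norms of the remaining rows sum to $O(\sqrt{k\lambda}/\eta)=o(\lambda)$. With (\ref{eq:nuclear}) and (\ref{eq:regular}), this gives
\[
\|EU\|_*/\sqrt\lambda\le\sqrt\mu\,\|U\|_{2,1}\le\sqrt\mu\,\Delta'/q+o(1)=O(1).
\]
The numbers $\sin^2\theta_l$ are the eigenvalues of the form $\|Ma\|^2/\lambda$ relative to $a^TMa$ on $\cV$. Relative to $\nu(a)^2$, its eigenvalues are therefore $\tan^2\theta_l$. Hence $\gamma_l\le\sqrt\lambda\tan\theta_l=\sigma_l(MU)\le\|U\|+\sigma_l(EU)$. Summing over $l\le m$,
\begin{equation}\label{eq:tan}
q\sum_{l\le m}\tan\theta_l\le\sqrt\mu\,\Delta'+o(1).
\end{equation}
For $l>m$, either $\gamma_l\le2\|U\|$, or $\gamma_l^2\le2\eta\sqrt\lambda\,\sigma_l(EU)$. So
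\begin{equation}\label{eq:rest}
\sum_{l>m}\gamma_l^2=O(k+\eta\lambda)=o(\lambda).
\end{equation}
By (\ref{eq:sizes}) and (\ref{eq:rest}), $\sum_{l\le m}\sin^2\theta_l$ is bounded away from zero. The same is then true of $\sum_{l\le m}\tan\theta_l$.

\medskip\noindent\textbf{Step 5: the cost of the new atoms.}
In cases (ii) and (iii), put $\Theta=0$. In case (i), put $\Theta=\sum_{l\le m}\min(\gamma_l,p^{-1/2})\,w_lv_l^T$. We claim that
\begin{equation}\label{eq:theta}
\langle\Theta\Pi,W\rangle\le\Delta-\Delta'+o(\lambda).
\end{equation}
Only case (i) needs proof. Since $v_l=D_0^Tw_l/\gamma_l$, we have $\Theta^Tu_j=Ma$ for some $a\in\cV$ with $\nu(a)\le\|D_0a\|\le\omega_j$. Also $\|\Theta^Tu_j\|\le p^{-1/2}\omega_j$. By (\ref{eq:nu}) and Lemma~\ref{lem:norm}(c), the vector $z_j=\Pi^2\Theta^Tu_j$ satisfies
\[
\|z_j\|_\infty=O(\eta^2\omega_j),\qquad\tn{z_j}^*\le(1+o(1))\omega_j .
\]
By (\ref{eq:tail}) and $\|\Theta\|_F=O(\sqrt\lambda)$, replacing $W$ by $D_0X$ changes the left side of (\ref{eq:theta}) by $o(\lambda)$. Now $D_0X=D(H\Pi-\diag(\rho)^{1/2})$. The matrix in parentheses has zero diagonal on $\cR$, and $\Pi$ vanishes on $\cB$. Therefore
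\[
\langle\Theta\Pi,D_0X\rangle=\sum_{j\in\cR}h_j[j]\,z_j^Tb_j+\sum_{j\in\cB}z_j^Th_j .
\]
Apply (\ref{eq:regular}) to the first sum, and Lemma~\ref{lem:norm}(d) with $n=\lceil1/\eta\rceil$ to the second. Since $q\to1$,
\[
\langle\Theta\Pi,D_0X\rangle\le(1+o(1))\sum_j\omega_j\delta(h_j)+O(\eta^{3/2})\sum_{j\in\cB}\omega_j\rho_j .
\]
Here $\sum_j\omega_j\delta(h_j)\le\Delta-\Delta'+\eta\Delta$. Also $\sum_{j\in\cB}\rho_j\le2|\cB|+2\Psi=O(\lambda/\eta^2)$. By (\ref{eq:omega}) and Cauchy--Schwarz, $\sum_{j\in\cB}\omega_j\rho_j=O(\lambda/\eta)$. This proves (\ref{eq:theta}).

Insert (\ref{eq:theta}) into (\ref{eq:basic}) and complete the square in $W$:
\begin{equation}\label{eq:final}
2(F(D)-K)\ge2\Delta'-\|PD_0-\Theta\|_F^2-o(\lambda).
\end{equation}
By (\ref{eq:rest}),
\[
\|PD_0-\Theta\|_F^2=\lambda\sum_{l\le m}\big(\sin\theta_l-(s\mu)^{-1/2}\big)_+^2+o(\lambda).
\]
In case (i) this uses $p\lambda=(1+o(1))s\mu$, and in the other cases it uses $s\mu\to\infty$. In both, the errors can be summed because $\sum_{l\le m}\sin\theta_l=O(1)$ by (\ref{eq:tan}). Multiplying (\ref{eq:final}) by $\sqrt\mu/2$ and using (\ref{eq:tan}) proves part 2.
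\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}
Let $\tau_0=1500^3$ and $p_0=1/(4+8\tau_0^2)$. It suffices to show that every sequence of instances with $s\to\infty$ has a subsequence along which the conclusion holds. We may thus assume that $p$, $\kappa$ and $s\mu$ converge, the last two possibly to $\infty$. By (\ref{eq:boundary}), $s\mu^*>1$ and $K(\mu^*)^{3/2}\ge4q$.

\smallskip\noindent(1) Put $\mu=(1-\epsilon)\mu^*$. If $\kappa\to\infty$, then $g(s\mu^*)\to0$. Hence $s\mu^*\to1$ and $p=s\mu^*/(K\mu^*)\to0$, and Proposition~\ref{prop:convex} applies.

Now let $\kappa$ be bounded. We prove the stronger statement that, for some $c>0$ and all large $K$,
\begin{equation}\label{eq:growth}
F(D)-K\ge c\,(\Delta+\Psi)\qquad\text{for all invertible }D\in\mathcal D .
\end{equation}
If not, then (\ref{eq:rival}) holds along a subsequence for some $D$ not equivalent to $D_0$. If $p\to0$, we are in case (i) of Proposition~\ref{prop:key}. Otherwise $s\mu^*\to\infty$, so eventually $\kappa\le5q$ and we may take $\tau=\tau_0$. Then (ii) or (iii) holds along a further subsequence. Since $\kappa g(s\mu)\le4(1-\epsilon)q$, we have $f(\theta)\ge\epsilon q\tan\theta$ for all $\theta$. So $\sqrt\mu\,(F(D)-K)$ is bounded below by a positive constant. As $\Delta+\Psi=O(\mu^{-1/2})$, this contradicts (\ref{eq:rival}).

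\smallskip\noindent(2) If $\mu>1/\sqrt{s-1}$, then $D_0$ is not even a local minimum, by the result of WY quoted in Section~\ref{sec:pop}. So assume $\mu\to0$. We have $s\mu\ge1+\epsilon$, $\kappa\ge4q$ and $\kappa g(s\mu)\ge4(1+\epsilon)q$. Passing to the limit, there is a fixed $\theta$ with $\lim f(\theta)/\kappa<0$. By (\ref{eq:upper}), the corresponding competitor has $F(D)-K\le-c\mu K$ for some $c>0$.

\smallskip\noindent(3) Put $\mu=\mu^*/120$. If $p\to0$, use part 1. Otherwise $\kappa=(4q+o(1))/120^{3/2}<q/300$. Part 1 of Proposition~\ref{prop:key} then rules out (\ref{eq:rival}), so (\ref{eq:growth}) holds again.\qed

\subsubsection{Proof of Theorem \ref{thm:value}}
Since $f(0)=0$ and $f(\theta)\ge q\tan\theta-\kappa/2$, the minimizers of $f$ stay away from $\pi/2$. The upper bound is then (\ref{eq:upper}). For the lower bound, only dictionaries with $F(D)<K$ matter, and these satisfy (\ref{eq:rival}). Every subsequence has a further subsequence in case (i) or (iii) of Proposition~\ref{prop:key}. Only one eigenvalue of $M$ exceeds $1$, so $m\le1$, and the lower bound follows.\qed

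\subsection{Proof of the finite sample result: Theorem \ref{thm:finite}}
Define
\[
\phi(h)=\sqrt{\frac\pi2}\,\frac1{pN}\sum_{i=1}^N|h^T\alpha_i|-\tn h .
\]
Let $\Lambda$ be its Euclidean Lipschitz constant, and let $\zeta^2=\sum_i\phi(e_i)^2$. Neither depends on $D_0$. We first show that both tend to zero in probability. For $\zeta$ this follows from $\Ex\zeta^2\le\pi K/(2pN)$.

Write $\Ex_N$ for the empirical average. Integrating along segments shows that $\Lambda$ is at most a constant times
\[
\sup_{h,\ \|v\|=1}\big|(\Ex_N-\Ex)\operatorname{sgn}(h^T\alpha)\,v^T\alpha\big| .
\]
We use two standard facts \citep[Sections 8.3 and 4.7]{Vershynin}. Empirical frequencies over a class of VC dimension $O(K)$ have uniform error $O_P(\sqrt{K/N})$. The empirical second moment matrix of $N\ge K$ i.i.d.\ vectors in $\R^K$ with bounded sub-Gaussian norm has operator norm $O_P(1)$.

Clipping $v^T\alpha$ to $[-R,R]$ gives $\int_0^R(1\{v^T\alpha>t\}-1\{v^T\alpha<-t\})\,dt$. After multiplication by $\operatorname{sgn}(h^T\alpha)$, the integrand is a signed sum of four indicators of intersections of two half-spaces. These sets have VC dimension $O(K)$, so the clipped part contributes $O_P(R\sqrt{K/N})$. The remainder is at most $(\Ex_N+\Ex)(v^T\alpha)^2/R=O_P(1/R)$, uniformly in $v$. Taking $R=(N/K)^{1/4}$ shows that $\Lambda\to0$ in probability.

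When $\Lambda<1$, we have $\tn h+\phi(h)>0$ for $h\ne0$. So the $\alpha_i$ span $\R^K$, and singular dictionaries are infeasible. For invertible $D$,
\[
\sqrt{\pi/2}\;p^{-1}\big(L_N(D)-L_N(D_0)\big)=F(D)-K+\mathcal E,\qquad\mathcal E=\sum_j\phi(h_j)-\sum_i\phi(e_i).
\]
Let $i(j)$ be the position of a largest entry of $h_j$ in absolute value. Let $B$ be $H$ with these entries set to zero, and put $n_i=\sum_{j:i(j)=i}|h_j[i]|$. By Lemma~\ref{lem:norm}(b), $\|B\|_{2,1}=\sum_j\beta(h_j)=O(\Delta)$. Since $\phi$ is absolutely homogeneous,
\[
\mathcal E=\sum_i\phi(e_i)(n_i-1)+O(\Lambda\Delta).
\]

Suppose that $j\mapsto i(j)$ is a bijection. For $i=i(j)$ we have $d_i=h_j[i]u_j+DBe_i$, so $|n_i-1|\le\|DBe_i\|$. The last sum is then at most $\zeta\|DB\|_F\le\zeta\|B\|_{2,1}=O(\zeta\Delta)$ in absolute value.

Suppose it is not a bijection. We always have
\[
\sum_i\big|n_i-\|Ge_i\|^2\big|\le2\sum_j\beta(h_j)=O(\Delta),\qquad\sum_i(\|Ge_i\|-1)^2\le\Psi .
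\]
So the sum is $O(\zeta(\Delta+\sqrt\Psi+\Psi))$. Some $n_i$ is zero, and the same two bounds then force $\Delta+\Psi$ to exceed a positive constant. Hence $\sqrt\Psi=O(\Delta+\Psi)$.

In both cases $|\mathcal E|=O((\Lambda+\zeta)(\Delta+\Psi))$, uniformly in $D$ and $D_0$. Since $p\ge\epsilon$, the quantity $K(\mu^*)^{3/2}$ is bounded. Thus (\ref{eq:growth}) holds along every admissible sequence of reference dictionaries, and hence uniformly. This proves parts 1 and 3. For the competitor in part 2, (\ref{eq:upper}) gives $|\mathcal E|\le\Lambda\sum_j\|h_j-e_j\|=O(\Lambda\mu K)$, while $F(D)-K\le-c\mu K$.\qed

\subsection{Inequalities for the norm and its dual}
Both models have the following two properties. First, $\mathbb P(k\in S\mid i\in S)\le p$ for $k\ne i$. Second, if $Y\ge0$ is an increasing function of $S\setminus\{i\}$, then
\begin{equation}\label{eq:assoc}
\Ex[Y\,1\{i\notin S\}]\ge q\,\Ex Y .
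\end{equation}
Under $BG(p)$ these follow from independence. Under $SG(s)$, the set $S\setminus\{i\}$ is uniform of size $s$ given $i\notin S$, and uniform of size $s-1$ given $i\in S$.

\begin{lemma}\label{lem:norm}
Let $h,z,b\in\R^K$ and $R\subset\{1,\dots,K\}$.
\begin{enumerate}
\item[(a)] $\tn h\ge\|h_R\|+q\tn{h_{R^c}}$ and $\tn h^2\ge\|h_R\|^2+\tn{h_{R^c}}^2$. Consequently $\tn h\ge\|h\|$, $\tn z^*\le\|z\|$, and
\[
\tn z^*\le\max\big(\|z_R\|,\ \tn{z_{R^c}}^*/q\big),\qquad(\tn z^*)^2\le\|z_R\|^2+(\tn{z_{R^c}}^*)^2 .
\]
\item[(b)] $\delta(h)\ge q\beta(h)/2$.
\item[(c)] $\tn z^*\le(\|z\|_\infty^2+p\|z\|^2)^{1/2}$.
\item[(d)] If $n\le K$ is a positive integer and $q_n=q-\sqrt{p+1/n}>0$, then $z^Th\le\sqrt n\,\|z\|_\infty\|h\|+\tn z^*\delta(h)/q_n$.
\item[(e)] $\tn h\le\min(\|h\|_1,\,p^{-1/2}\|h\|)$. If $b[j]=0$ and $|x|\le1$, then $\tn{xe_j+b}\le1+\frac12\|b\|^2+\frac K{K-1}q\tn b$.
\end{enumerate}
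\end{lemma}
\begin{proof}
(a) We may assume $\|h_R\|=1$. Put $Y=\|h_{S\cap R}\|^2\in[0,1]$ and $Y'=\|h_{S\setminus R}\|^2$. By concavity,
\[
\sqrt{Y+Y'}\ge Y\sqrt{1+Y'}+(1-Y)\sqrt{Y'}\ge Y+\sum_{i\in R}h[i]^2\,1\{i\notin S\}\sqrt{Y'} .
\]
Taking expectations and using (\ref{eq:assoc}) gives the first inequality, and hence $\tn\cdot\ge\|\cdot\|$. Jensen's inequality for the Euclidean norm on $\R^2$ gives $\tn h^2\ge\tn{h_R}^2+\tn{h_{R^c}}^2$, which implies the second. The rest follows by duality.

(b) Let $\|h\|=1$ and $Y=\|h_S\|^2$. By (\ref{eq:assoc}) and (a),
\[
p\,\delta(h)=\Ex(\sqrt Y-Y)\ge\tfrac12\Ex\big[\sqrt Y(1-Y)\big]=\tfrac12\sum_ih[i]^2\,\Ex\big[\sqrt Y\,1\{i\notin S\}\big]\ge\tfrac12pq\,\beta(h).
\]

(c) We have $\|h_S\|\ge\sum_{i\in S}|h[i]z[i]|/\|z_S\|$, omitting terms with $z[i]=0$. By Jensen's inequality, $\Ex[\|z_S\|^{-1}\mid i\in S]\ge(z[i]^2+p\|z\|^2)^{-1/2}$. So $\tn h\ge|h^Tz|\,(\|z\|_\infty^2+p\|z\|^2)^{-1/2}$.

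(d) Let $R$ index the $n$ largest entries of $h\ne0$ in absolute value, and put $h'=h_{R^c}$. Then $\|h'\|_\infty^2\le\|h\|^2/n$. By (c),
\[
\|h\|-\|h_R\|\le\|h'\|^2/\|h\|\le\tn{h'}\,\tn{h'}^*/\|h\|\le\sqrt{p+1/n}\;\tn{h'} .
\]
With (a), this gives $\delta(h)\ge q_n\tn{h'}$. Now split $z^Th=z^Th_R+z^Th'$.

(e) The first two bounds are the triangle inequality and Jensen's inequality. For the last, let $y_0$ and $y_1$ be the means of $\|b_S\|$ given $j\notin S$ and given $j\in S$. Then $\tn{xe_j+b}\le1+\|b\|^2/2+qy_0/p$. Under $BG(p)$, $y_1=y_0$. Under $SG(s)$, deleting a random element of the support and using Jensen's inequality gives $y_1\ge(1-1/s)y_0$. In both cases $p\tn b=qy_0+py_1\ge(1-1/K)y_0$.
\end{proof}

\subsection{Miscellaneous}
The last lemma bounds how much of a dictionary a subspace can capture. It requires no lower bound on $\lambda_{\min}(M)$.

\begin{lemma}\label{lem:subspace}
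Let $D_0$ have coherence at most $\mu>0$, and put $\lambda=\mu K+2$. Let $\cV\subset\R^K$ be a subspace of dimension $k$ with $\sqrt\mu\,\|P_\cV\|_{2,1}\le t$. Let $P$ be the orthogonal projection onto $D_0\cV$. Then
\[
\|PD_0\|_F^2\le2k+18\lambda\min(t^2,t^{2/3}).
\]
\end{lemma}
\begin{proof}
Put $T=t/\sqrt\mu$. Let $k_0$ be the number of eigenvalues below $1/2$ of the form $a^TMa$ on $\cV$. We first show that
\begin{equation}\label{eq:k0}
k_0^{3/2}\le16t^2 .
\end{equation}
Suppose $k_0\ge1$, and let the columns of $U$ be the corresponding orthonormal eigenvectors. Then $\|U\|_{2,1}\le T$. Form $U_1$ from $U$ by setting to zero all rows of norm at most $k_0/(4T)$. At most $4T^2/k_0$ rows remain, so $\|U_1^TEe_j\|\le2\mu T/\sqrt{k_0}$ for every $j$. Also $\|U-U_1\|_F^2\le k_0/4$. Since $\tr((U-U_1)^TM(U-U_1))\ge0$,
\[
\frac{k_0}2\ge\tr(U^TMU)\ge\|U_1\|_F^2+\tr\big(U_1^TE(2U-U_1)\big)\ge\frac{3k_0}4-\frac{2\mu T}{\sqrt{k_0}}\cdot2T .
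\]
This is (\ref{eq:k0}). As $k_0$ is an integer, it implies $\sqrt{k_0}\le16\min(t^2,t^{2/3})$.

The squared singular values $\gamma_1^2\ge\dots\ge\gamma_k^2$ of $PD_0$ are the eigenvalues of $\|Ma\|^2$ relative to $a^TMa$ on $\cV$. Put $y_l=(\gamma_l^2-2)_+$. Since $\gamma_l\le\sigma_l(D_0)$, we have $\sum_ly_l^2\le\|E\|_F^2\le\lambda^2$. In particular, $\sum_{l\le k_0}y_l\le\lambda\sqrt{k_0}$.

On a subspace of $\cV$ of codimension $k_0$ we have $a^TMa\ge\|a\|^2/2$. There
\[
\frac{\|Ma\|^2}{a^TMa}=\frac{2a^TMa-\|a\|^2+\|Ea\|^2}{a^TMa}\le2+\frac{2\|Ea\|^2}{\|a\|^2}.
\]
By the Courant--Fischer theorem, $y_{k_0+l}\le2\sigma_l(EP_\cV)^2$. Inequality (\ref{eq:nuclear}), which uses only the coherence bound, then gives $\sum_{l>k_0}\sqrt{y_l}\le\sqrt{2\lambda}\,t$. Hence $\sum_{l>k_0}y_l\le2\lambda t^2$. By H\"older's inequality, we also have
\[
\sum_{l>k_0}y_l\le\Big(\sum_ly_l^2\Big)^{1/3}\Big(\sum_{l>k_0}\sqrt{y_l}\Big)^{2/3}\le\lambda(2t^2)^{1/3}.
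\]
The lemma follows from $\|PD_0\|_F^2\le2k+\sum_ly_l$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bach et al.(2008)]{BMP} F. Bach, J. Mairal and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.
\bibitem[Bai et al.(2019)]{BJS} Y. Bai, Q. Jiang and J. Sun. Subgradient descent learns orthogonal dictionaries. \emph{ICLR}, 2019.
\bibitem[Dorrell(2026)]{Dorrell} W. Dorrell. How optimality structures sparse dictionaries: theory for interpreting SAE representations. arXiv:2606.02385, 2026.
\bibitem[Geng et al.(2011)]{GWW} Q. Geng, H. Wang and J. Wright. On the local correctness of $\ell^1$-minimization for dictionary learning. arXiv:1101.5672, 2011.
\bibitem[Gribonval et al.(2015)]{GJB} R. Gribonval, R. Jenatton and F. Bach. Sparse and spurious: dictionary learning with noise and outliers. \emph{IEEE Trans. Inform. Theory}, 61(11), 2015.
\bibitem[Gribonval and Schnass(2010)]{GS} R. Gribonval and K. Schnass. Dictionary identification: sparse matrix-factorization via $\ell_1$-minimization. \emph{IEEE Trans. Inform. Theory}, 56(7), 2010.
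\bibitem[Hu and Huang(2023)]{HH} J. Hu and K. Huang. Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. \emph{NeurIPS}, 2023.
\bibitem[Schnass(2015)]{Schnass} K. Schnass. Local identification of overcomplete dictionaries. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem[Spielman et al.(2012)]{SWW} D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. \emph{COLT}, 2012.
\bibitem[Sun et al.(2017)]{SQW} J. Sun, Q. Qu and J. Wright. Complete dictionary recovery over the sphere I: overview and the geometric picture. \emph{IEEE Trans. Inform. Theory}, 63(2), 2017.
\bibitem[Sun and Huang(2025)]{SH} Y. Sun and K. Huang. Global identifiability of overcomplete dictionary learning via L1 and volume minimization. \emph{ICLR}, 2025.
\bibitem[Vershynin(2018)]{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
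\bibitem[Wang et al.(2020)]{WWY} Y. Wang, S. Wu and B. Yu. Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning. \emph{J. Mach. Learn. Res.}, 21:1--52, 2020.
\bibitem[Wu and Yu(2018)]{WY} S. Wu and B. Yu. Local identifiability of $\ell_1$-minimization dictionary learning: a sufficient and almost necessary condition. \emph{J. Mach. Learn. Res.}, 18(168):1--56, 2018. arXiv:1505.04363.
\end{thebibliography}

\end{document}
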